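# Optimal Audit Budgets for Kernel Bandits with Selectively Verified Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with selectively verified feedback, trusted outcomes are scarce and carry information only on an unknown set of diagnostic states. Wu (2026) proved that an audit scale of $2\tau^\star\mathfrak D_+$ suffices. Here $\tau^\star$ is the fractional hitting number of the reliability class, and $\mathfrak D_+$ measures the difficulty of a finite signal dictionary. We show that the optimal scale is a sum. The hitting number multiplies only the cost $\mathfrak D_0$ of detecting a signal, while the cost $\mathfrak D_1$ of finding the best action at a known reliable state is paid once. For every dictionary and reliability class, the optimal scale lies between $\max\{\tau^\star\mathfrak D_0,\mathfrak D_1\}$ and $(\tau^\star+8)\mathfrak D_0+\mathfrak D_1$. This gives the exact coefficient of $\tau^\star$ and can improve the earlier scale quadratically. A two-stage policy achieves an additive bound in finite time without increasing the order of the acquisition time. Up to logarithmic factors in the budget, the decomposition extends to arbitrary signal classes, with no dependence on the number of reliability sets. In particular, it determines the long-horizon minimax regret over a full RKHS ball up to logarithmic factors.

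## 1 Introduction

An AI system can be deployed far more often than its output can be checked by a trusted evaluator. A check may also distinguish competing configurations on only some kinds of request. A learner with a fixed number of audits must then find out where to audit as well as what to deploy.

Wu [15] models this problem with a family $\{C_h:h\in\mathcal H\}$ of candidate reliable sets and a finite dictionary $\{u_z:z\in\mathcal Z\}$ of kernel signals. In the notation of Section 3, the main theorem of that paper implies

$$
\mathbb E[R_T]\le 2\rho U\chi(\boldsymbol p)M+2\rho UT\,|\mathcal H||\mathcal Z|\exp\!\left(-\frac{M}{2\tau^\star\mathfrak D_+}\right)
\tag{1}
$$

for horizon $T$ and audit cap $M$. A converse in [15] matches the scale $\tau^\star\mathfrak D_+$ for signed coordinate signals. Optimality for general dictionaries and the extension to an RKHS ball are left unresolved.

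The policy behind (1) spreads its audits over all candidate sets until the budget is spent. Recognizing a reliable state, however, only requires distinguishing the signal from zero. That can be much easier than distinguishing two signals with different optima. Once a reliable state is known, every further audit is informative. We show that this division of the budget is optimal.

The results are as follows.

- **An additive finite-time bound.** Theorem 1 replaces the scale $2\tau^\star\mathfrak D_+$ in (1) by $48\tau^\star\mathfrak D_0+4\mathfrak D_\Delta$, where $\mathfrak D_0\le\mathfrak D_+/2$ and $\mathfrak D_\Delta\le\mathfrak D_+$. The gain can be of order $\tau^\star$.
- **The optimal audit scale for every dictionary.** Theorems 2 and 3 determine this scale within a factor of ten. They also determine it within an additive term that does not depend on the reliability class. The exponent in (1) is strictly suboptimal for every dictionary once $\tau^\star>4$.
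- **Arbitrary signal classes.** Theorem 4 gives upper and lower bounds that involve neither $|\mathcal H|$ nor $|\mathcal Z|$ and need no separation assumption. Corollary 2 evaluates them for the RKHS ball of any kernel.
- **The role of the horizon.** Proposition 2 locates, up to a logarithmic factor, the horizon at which the quadratic audit cost of diffuse reliability in [15] becomes linear in $\tau^\star$.

## 2 Related work

**Selective verification and multiple feedback sources.** The model, the fractional hitting program, the rejection-sampling implementation of a design, and the comparison with fair outcomes all come from Wu [15]. To our knowledge, (1) is the best previous guarantee for this model. Ao et al. [14] use selective audits to correct biased proxy scores. Bhat, Luo, and Saha [13] study bandits whose feedback sources have different unknown variances. In our setting an unreliable source contains no reward information, and it must be recognized through its mean.

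**Search for an anomalous source.** Sequential experiment selection goes back to Chernoff [1]. Querying the source with the largest likelihood ratio is central to biased-coin search [2] and active anomaly detection [4, 6]. Kartik, Nayyar, and Mitra [9] analyze fixed-horizon anomaly tests through a max–min divergence from the null. Algorithm 2 belongs to this family. We weight its index by a fractional hitting set and give a fixed-budget analysis for arbitrary overlapping sets and composite signals. The value of querying the same coin repeatedly is studied in [5, 8] and underlies Proposition 2.

**Decision complexity and kernel design.** Maximizing over a default answer parallels pure exploration with several correct answers [7]. Our functional $\Psi$ is a variant of the constrained and quantile decision-estimation coefficients [11, 12], evaluated at the fair-outcome model. The general upper bounds in [11] carry an estimation term such as $\log(|\mathcal H||\mathcal Z|)$. We avoid it in the detection stage by using Levin's multiscale work-investment strategy, as presented by Goldreich [3]. The known-state estimator in Corollary 2 is a version of the robust estimator of Camilleri, Katz-Samuels, and Jamieson [10].

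## 3 Problem formulation

### 3.1 Protocol and conditional reliability

We use the protocol of [15]. The action set $\mathcal A$ and state set $\mathcal S$ are finite. In round $t\le T$ the learner plays $X_t$ and then sees an independent state $S_t\sim\mu$. The law $\mu$ is known, and $\mu_{\min}=\min_s\mu(s)>0$. The learner may then audit the round and observe $Y_t\in\{0,1\}$. At most $M$ audits are allowed on every sample path.

An environment is a pair $(h,u)$. Every candidate set $C_h\subseteq\mathcal S$ has $\mu(C_h)=\rho>0$. The signal belongs to a known class $\mathcal U\subseteq[-U,U]^{\mathcal A}$ with $U\le1/4$. Audited outcomes are conditionally independent, with

$$
Y\mid(a,s)\sim\operatorname{Bern}\bigl(\tfrac12+b_{h,u}(a,s)\bigr),\qquad b_{h,u}(a,s)=\mathbf 1\{s\in C_h\}\,u(a).
$$

Put $g_u(a)=\max_{a'}u(a')-u(a)$. The regret is $R_T=\rho\sum_{t\le T}g_u(X_t)$, and $R_T^\star(M)$ is its minimax expectation. We write $\xi=2Y-1$ and $\|f\|_\nu^2=\mathbb E_\nu[f^2]$.

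The fractional hitting number is

$$
\tau^\star=\min\Bigl\{\sum_sx_s:\ \boldsymbol x\ge0,\ \sum_{s\in C_h}x_s\ge1\text{ for all }h\Bigr\}\ge1 .
$$

Fix an optimizer $\boldsymbol x$ with support $\mathcal S_+$, and set $\boldsymbol p=\boldsymbol x/\tau^\star$. Linear programming duality gives a law $\boldsymbol\pi$ on $\mathcal H$ such that

$$
p(C_h)\ge1/\tau^\star\ \text{ for all }h,\qquad \pi\{h:s\in C_h\}\le1/\tau^\star\ \text{ for all }s.
\tag{2}
$$

For a state law $\boldsymbol q$, let $\chi(\boldsymbol q)=\max_sq_s/\mu(s)$. To *audit from* $\boldsymbol\lambda\otimes\boldsymbol q$ means to play actions from $\boldsymbol\lambda$ and audit state $s$ with probability $q_s/[\chi(\boldsymbol q)\mu(s)]$. The audited pairs are then i.i.d. with law $\boldsymbol\lambda\otimes\boldsymbol q$. Each takes $\chi(\boldsymbol q)$ rounds in expectation.

### 3.2 The query game

In the *query game*, the learner adaptively chooses $M$ cells $(a,s)$, observes their outcomes, and recommends an action $\widehat a$. Let $r(M)$ be the minimax value of $\mathbb E[g_u(\widehat a)]$. Let $r_1(M)$ be the same value when a reliable state is known. Thus $r_1$ is the minimax simple regret of the ordinary Bernoulli bandit with class $\mathcal U$.

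**Proposition 1 (Reduction to queries).** *For all $T$ and $M$, we have $r(M)\ge r_1(M)$ and*

$$
\rho T\,r(M)\le R_T^\star(M)\le\rho T\,r(M)+\frac{2\rho UM}{\mu_{\min}} .
$$

Appendix A.1 gives the simulations. Every bound on $r(M)$ below is therefore a regret bound at every horizon.

### 3.3 Detection and identification geometry

Until Section 5.2, let $\mathcal U=\{u_z:z\in\mathcal Z\}$ be a finite set of distinct signals with designated maximizers $a_z^\star$. Write $g_z=g_{u_z}$. We assume that no action is optimal for all signals, since otherwise zero regret is attainable.

The pairwise separation cost is defined by

$$
\frac1{\mathfrak D_\Delta}=\max_{\boldsymbol\lambda}\ \min_{a_z^\star\ne a_{z'}^\star}\|u_z-u_{z'}\|_{\boldsymbol\lambda}^2 .
$$

Let $\boldsymbol\lambda_\Delta$ attain the maximum. The quantity $\mathfrak D_+$ of [15] is obtained by including every energy $\|u_z\|_{\boldsymbol\lambda}^2$ in the inner minimum.

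For $|v|\le1/4$, put

$$
\kappa(v)=\operatorname{kl}\bigl(\tfrac12,\tfrac12+v\bigr)=-\tfrac12\log(1-4v^2),\qquad 2v^2\le\kappa(v)\le\tfrac83v^2 .
\tag{3}
$$

The *detection cost* is defined by

$$
\frac1{\mathfrak D_0}=\max_{a,\boldsymbol\lambda}\ \min_{z:\,g_z(a)>0}\ \mathbb E_{a'\sim\boldsymbol\lambda}\bigl[\kappa(u_z(a'))\bigr].
\tag{4}
$$

It can be computed by $|\mathcal A|$ linear programs. Let $(a_0,\boldsymbol\lambda_0)$ attain the maximum, and put $\mathcal Z_0=\{z:g_z(a_0)>0\}$. The action $a_0$ serves as a default, so only signals in $\mathcal Z_0$ need to be detected.

Both $\mathfrak D_0$ and $\mathfrak D_\Delta$ are finite, even when $\mathfrak D_+$ is not. By (3),

$$
\mathfrak D_0\le\mathfrak D_+/2,\qquad \mathfrak D_\Delta\le\mathfrak D_+ .
\tag{5}
$$

## 4 Selective Verification by Detection and Identification

### 4.1 Finite-time regret with an additive audit scale

The first policy finds a set consisting mostly of reliable states and confines its remaining audits to that set. Working with a set, rather than one state, keeps the waiting times short.

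> **Algorithm 1: `Detect-Then-Identify`**
>
> 1. **Input:** $y>0$. Set $n_1=\lceil48\tau^\star\mathfrak D_0y\rceil$, $n_2=\lceil4\mathfrak D_\Delta y\rceil$, and $\varepsilon=(24\tau^\star\mathfrak D_0)^{-1/2}$.
> 2. Audit $n_1$ times from $\boldsymbol\nu=\boldsymbol\lambda_0\otimes\boldsymbol p$. Let $(\widehat h,\widehat u)$ maximize the likelihood.
> 3. **If** $\|b_{\widehat h,\widehat u}\|_{\boldsymbol\nu}<2\varepsilon$, play $a_0$ for all remaining rounds.
> 4. **Otherwise** set $\boldsymbol q=\boldsymbol p(\cdot\mid C_{\widehat h})$ and audit $n_2$ times from $\boldsymbol\lambda_\Delta\otimes\boldsymbol q$. Maximize the likelihood of these new outcomes over all $(h,z)$ with $q(C_h)\ge3/4$. Play the resulting $a_z^\star$ for all remaining rounds.

**Theorem 1 (Additive achievable rate).** *Let $M\ge3$ and*

$$
0<y\le\frac{M-2}{48\tau^\star\mathfrak D_0+4\mathfrak D_\Delta}.
$$

*Algorithm 1 uses at most $M$ audits. In every environment and at every horizon,*

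$$
\mathbb E[R_T]\le\rho\,\bar g\,\chi(\boldsymbol p)\,(n_1+\tau^\star n_2)+4\rho UT\,|\mathcal H||\mathcal Z|\,e^{-y},
$$

*where $\bar g=\max_z\max\{\mathbb E_{\boldsymbol\lambda_0}[g_z],\mathbb E_{\boldsymbol\lambda_\Delta}[g_z]\}\le2U$.*

Appendix A.2 shows that a fitted signal of sufficient energy certifies the purity of its fitted set.

To reach the exponent $y$, bound (1) needs $2\tau^\star\mathfrak D_+y$ audits and $2\chi(\boldsymbol p)\tau^\star\mathfrak D_+y$ expected design rounds. By (5), and apart from rounding, Algorithm 1 never needs more than 14 times either amount.

It can need far fewer audits. Take $\mathcal A=\{\pm1\}$ and $u_\pm(a)=\frac18\pm a\Delta$ with $\Delta\le1/16$. This describes two similar configurations that both beat chance on reliable states. Here $\mathfrak D_+=\mathfrak D_\Delta=1/(4\Delta^2)$ and $\mathfrak D_0\le32$. The audit scale falls from

$$
\frac{\tau^\star}{2\Delta^2}\qquad\text{to}\qquad O\!\left(\tau^\star+\frac1{\Delta^2}\right),
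$$

which is a quadratic improvement when $\tau^\star=\Delta^{-2}$. No fixed design achieves this. By (2), it gives some $C_h$ mass at most $1/\tau^\star$. The divergence between $(h,u_+)$ and $(h,u_-)$ is then $O(\Delta^2/\tau^\star)$ per audit.

### 4.2 Certifying a state at the optimal rate

The second policy certifies a single reliable state, where any ordinary bandit strategy can then be run. We state it in the query game.

For $s\in\mathcal S_+$ and $z\in\mathcal Z_0$, define the statistics after $t$ queries by

$$
\Lambda_{s,z}(t)=\prod_{i\le t:\,s_i=s}\bigl(1+2\xi_iu_z(a_i)\bigr),\qquad W_s(t)=\max_{z\in\mathcal Z_0}\log\Lambda_{s,z}(t).
$$

> **Algorithm 2: `Hitting-Weighted-Search`**
>
> 1. **Input:** budgets $n,m\ge1$. Set $y=n/[(\tau^\star+8)\mathfrak D_0]$.
> 2. **For** $t=1,\dots,n$, choose $s_t\in\arg\max_{s\in\mathcal S_+}W_s(t-1)/x_s$, draw $a_t\sim\boldsymbol\lambda_0$, and query $(a_t,s_t)$. **If** $W_{s_t}(t)\ge y$, certify $s_t$ and leave the loop.
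> 3. **If** a state was certified, run an $m$-query bandit strategy at that state and return its recommendation. **Otherwise** return $a_0$.

**Theorem 2 (Sharp reduction to known reliability).** *For all $n,m\ge1$,*

$$
r(n+m)\le r_1(m)+2U(n+2)(2|\mathcal Z|)^{|\mathcal S_+|}\exp\!\left(-\frac{n}{(\tau^\star+8)\mathfrak D_0}\right).
$$

The weights make the evidence against each state grow in proportion to $x_s$. Every candidate set has total weight at least one, so it accumulates at least the common level of evidence. Appendix A.3 turns this observation into a supermartingale bound.

## 5 Adaptive limits and general signal classes

### 5.1 A converse for every dictionary

Let $g_{\min}$ be the smallest positive value of $g_z(a)$.

**Theorem 3 (Detection lower bound).** *For every finite dictionary, every reliability class, and every $M\ge1$,*

$$
r(M)\ge g_{\min}\exp\left\{-\left(\sqrt{\frac{M}{\tau^\star\mathfrak D_0}}+\sqrt{2\log|\mathcal A|}\right)^{2}\right\}.
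$$

Appendix A.4 conditions on the most likely recommendation under fair outcomes.

Define the optimal audit scales with unknown and known reliability by

$$
\mathfrak D^\star=\limsup_{M\to\infty}\frac{M}{\log(1/r(M))},\qquad \mathfrak D_1=\limsup_{M\to\infty}\frac{M}{\log(1/r_1(M))}.
$$

In these terms, (1) gives $\mathfrak D^\star\le2\tau^\star\mathfrak D_+$.

**Corollary 1 (Optimal audit scale).** *We have $\mathfrak D_0\le\mathfrak D_1\le2\mathfrak D_\Delta$ and*

$$
\max\{\tau^\star\mathfrak D_0,\ \mathfrak D_1\}\ \le\ \mathfrak D^\star\ \le\ (\tau^\star+8)\,\mathfrak D_0+\mathfrak D_1 .
\tag{6}
$$

*Suppose $M=\lceil c\log T\rceil$. If $c>\mathfrak D^\star$, then $R_T^\star(M)=O(\log T)$. If $0<c<\mathfrak D^\star$, then*

$$
\limsup_{T\to\infty}\frac{\log R_T^\star(M)}{\log T}\ge1-\frac c{\mathfrak D^\star}.
$$

See Appendix A.5. The two sides of (6) differ by a factor of at most ten. Moreover, $0\le\mathfrak D^\star-\tau^\star\mathfrak D_0\le9\mathfrak D_1$, and $\mathfrak D_1$ does not depend on the reliability class. Thus $\mathfrak D_0$ is the exact coefficient of $\tau^\star$.

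By (5), $\mathfrak D^\star\le(\tau^\star/2+6)\mathfrak D_+$. This is smaller than $2\tau^\star\mathfrak D_+$ whenever $\tau^\star>4$.

The signed coordinate family of [15] has $\mathcal A=[d]\times\{\pm1\}$ and

$$
u_{j,\theta}(i,a)=\Delta\theta a\,\mathbf 1\{i=j\},\qquad j\in[d],\ \theta\in\{\pm1\},\ 0<\Delta\le\tfrac14 .
\tag{7}
$$

Here $\mathfrak D_0=d/\kappa(\Delta)$ and $\mathfrak D_\Delta\le d/(2\Delta^2)$. For every reliability class, (6) therefore gives

$$
\tau^\star\le\frac{\kappa(\Delta)}{d}\,\mathfrak D^\star\le\tau^\star+11 .
$$

### 5.2 Infinite signal classes and the RKHS ball

Now let $\mathcal U\subseteq[-1/4,1/4]^{\mathcal A}$ be arbitrary. For $m\ge0$, define

$$
\Psi(m)=\inf_{\boldsymbol\omega}\ \sup_{u\in\mathcal U}\ \mathbb E_{(\boldsymbol\lambda,a)\sim\boldsymbol\omega}\Bigl[g_u(a)\,\mathbf 1\{m\|u\|_{\boldsymbol\lambda}^2\le1\}\Bigr],
$$

where $\boldsymbol\omega$ ranges over joint laws of an action design and a default action. The function $\Psi$ is nonincreasing. It measures the loss of the default on signals whose energy under the design is at most $1/m$.

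**Theorem 4 (Dictionary-free characterization).** *Let $M\ge2$, $0<\delta\le1/4$, and $\ell=\log(M/\delta)$. For every signal class and every reliability class,*

$$
\max\left\{r_1(M),\ \frac18\Psi\!\left(\frac{20M\ell}{\tau^\star}\right)-\delta\right\}\le r(M)\le r_1(\lfloor M/2\rfloor)+\Psi\!\left(\frac{M}{160\,\tau^\star\ell^3}\right)+\delta .
$$

The proof is in Appendix A.6. The reliability class enters both sides only through $\tau^\star$.

For a kernel $k(a,a')=\langle\boldsymbol\phi(a),\boldsymbol\phi(a')\rangle$ and a radius $B>0$, put $\boldsymbol V(\boldsymbol\lambda)=\sum_a\lambda_a\boldsymbol\phi(a)\boldsymbol\phi(a)^\top$ and

$$
\boldsymbol A_{m,\boldsymbol\lambda}=m\boldsymbol V(\boldsymbol\lambda)+B^{-2}\boldsymbol I,\qquad
\sigma(m)=\min_{\boldsymbol\lambda}\max_{a,a'}\|\boldsymbol\phi(a)-\boldsymbol\phi(a')\|_{\boldsymbol A_{m,\boldsymbol\lambda}^{-1}},
$$

where $\|\boldsymbol v\|_{\boldsymbol A}^2=\boldsymbol v^\top\boldsymbol A\boldsymbol v$. This is the largest GP posterior standard deviation of a reward difference after an optimal fractional allocation of $m$ unit-noise observations.

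**Corollary 2 (Full RKHS ball).** *Suppose $B^2k(a,a)\le1/16$ for all $a$, and let $\mathcal U=\{u:\|u\|_{\mathcal H_k}\le B\}$. There are universal constants $c_1,c_2>0$ such that, for $M\ge2$ and $0<\delta\le1/4$,*

$$
c_1\,\sigma(M/\tau^\star)\le r(M)\le c_2\log^{3/2}\!\left(\frac{M|\mathcal A|}{\delta}\right)\sigma(M/\tau^\star)+2\delta .
$$

See Appendix A.7. For every kernel, unknown reliability has the effect of dividing the audit budget by $\tau^\star$, up to logarithmic factors.

### 5.3 The horizon needed for diffuse reliability

Converting Theorem 4 into a regret bound costs $O(\rho UM/\mu_{\min})$, because particular states must be revisited. Some dependence on $1/\mu_{\min}$ is unavoidable. Theorem 3 of [15] shows that a diffuse class on $L$ states needs order $d(\tau^\star)^2/\Delta^2$ audits when $T\le\sqrt{L/8}$ and $d\ge32$. The next result shows how long this obstruction lasts.

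**Proposition 2 (Horizon threshold).** *Let $\mu$ be uniform on $[L]$, and let an integer $\tau\ge2$ divide $L$. Take all subsets of size $L/\tau$ as the reliability class, so that $\tau^\star=\tau=1/\rho$. Use the signals (7).*

*(a) If $T\le dL/(100\Delta^2)$ and $M\le10^{-5}d\tau^2/\Delta^2$, then $R_T^\star(M)\ge\rho\Delta T/4$.*

*(b) Let $0<\delta\le1/4$ and $\ell=\log(d\tau/\delta)$. If $M\ge18d\tau\ell^2/\Delta^2$, then*

$$
R_T^\star(M)\le\rho\Delta\left(\frac{36\,dL\ell}{\Delta^2}+2\delta T\right).
$$

Appendix A.8 proves both parts. Up to logarithmic factors, the audit cost changes from $d\tau^2/\Delta^2$ to $d\tau/\Delta^2$ at the horizon $dL/\Delta^2$.

We do not characterize this tradeoff between horizon and budget for general reliability classes. The exact value of $\mathfrak D^\star$ within (6) and the optimal logarithmic factors in Theorem 4 also remain open. All results assume that the outcome model is correctly specified.

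## Appendix A. Proofs

Throughout, $P_0$ is the law of the transcript, including the learner's randomization, when every outcome is a fair coin. Its expectation is $\mathbb E_0$. In upper bounds we let exploration continue past $T$ if necessary and charge all of its regret. This can only increase the total.

### A.1 Proof of Proposition 1

A learner who knows a reliable state can simulate the query game for any fixed $h$. It answers queries outside $C_h$ with its own fair coins. Hence $r_1(M)\le r(M)$.

Given a policy for the original protocol, draw its states from $\mu$ internally and query a cell whenever it audits. Recommend $X_J$, with $J$ uniform on $[T]$. The expected gap is $\mathbb E[R_T]/(\rho T)$, which proves the lower bound.

Conversely, implement a query $(a,s)$ by playing $a$ until $s$ appears and auditing that round. This takes at most $1/\mu_{\min}$ rounds in expectation, and each round costs at most $2\rho U$. Playing the recommendation afterwards proves the upper bound. $\square$

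### A.2 Proof of Theorem 1

The audit count satisfies $n_1+n_2\le(48\tau^\star\mathfrak D_0+4\mathfrak D_\Delta)y+2\le M$. Fix the true environment $(h,u)$. Write $C=C_h$, $b=b_{h,u}$, and $N=|\mathcal H||\mathcal Z|$.

**Likelihood bound.** Bernoulli laws with means $v$ and $v'$ have Bhattacharyya affinity at most $\sqrt{1-(v-v')^2}\le1-(v-v')^2/2$. Consider $n$ i.i.d. audits from a design $\boldsymbol\nu'$. As in [15], Markov's inequality for the square root of the likelihood ratio gives, for any alternative $b'$,

$$
\Pr\{b'\text{ is at least as likely as }b\}\le\exp\bigl(-n\|b-b'\|_{\boldsymbol\nu'}^2/2\bigr).
\tag{8}
$$

**Detection.** Write $\widehat b=b_{\widehat h,\widehat u}$ and $\widehat C=C_{\widehat h}$. Since $n_1\varepsilon^2/2\ge y$, a union bound in (8) shows that $\|\widehat b-b\|_{\boldsymbol\nu}<\varepsilon$ with probability at least $1-Ne^{-y}$. Assume this event.

If $g_u(a_0)>0$, then (2)–(4) give

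$$
\|b\|_{\boldsymbol\nu}^2=p(C)\|u\|_{\boldsymbol\lambda_0}^2\ge\frac{3}{8\tau^\star\mathfrak D_0}=9\varepsilon^2 ,
$$

so $\|\widehat b\|_{\boldsymbol\nu}>2\varepsilon$. Thus step 3 commits to $a_0$ only when $a_0$ is optimal.

If step 4 is reached, then

$$
p(\widehat C\setminus C)\,\|\widehat u\|_{\boldsymbol\lambda_0}^2\le\|\widehat b-b\|_{\boldsymbol\nu}^2<\varepsilon^2\le\tfrac14\|\widehat b\|_{\boldsymbol\nu}^2=\tfrac14\,p(\widehat C)\,\|\widehat u\|_{\boldsymbol\lambda_0}^2 .
$$

Hence $q(C)\ge3/4$, and the true environment is a candidate in step 4.

**Identification.** Condition on the first stage. Every candidate $(h',u')$ has $q(C\cap C_{h'})\ge1/2$. If its designated optimum differs from that of $u$, then

$$
\|b-b_{h',u'}\|_{\boldsymbol\lambda_\Delta\otimes\boldsymbol q}^2\ge q(C\cap C_{h'})\,\|u-u'\|_{\boldsymbol\lambda_\Delta}^2\ge\frac1{2\mathfrak D_\Delta}.
$$

By (8), such a candidate is selected with probability at most $Ne^{-n_2/(4\mathfrak D_\Delta)}\le Ne^{-y}$. The final action is therefore suboptimal with probability at most $2Ne^{-y}$. This contributes at most $4\rho UTNe^{-y}$ to the regret.

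**Acquisition.** On every path, $\chi(\boldsymbol q)\le\chi(\boldsymbol p)/p(\widehat C)\le\tau^\star\chi(\boldsymbol p)$. The expected number of design rounds is thus at most $\chi(\boldsymbol p)(n_1+\tau^\star n_2)$. The stage of each round is determined by the past, and its action is a fresh draw from that stage's design. Each design round therefore has conditional expected regret at most $\rho\bar g$. $\square$

### A.3 Proof of Theorem 2

Fix the true environment $(h,u_z)$, and put $C=C_h\cap\mathcal S_+$. All states in this proof belong to $\mathcal S_+$. For the analysis, continue the selection rule for all $n$ steps, even after a certificate. Set

$$
\eta=\frac1{\tau^\star+3}\le\frac14,\qquad \beta=\frac{\eta(1-4\eta/3)}{\mathfrak D_0}.
$$

**False certificates.** For $s\notin C$, each $\Lambda_{s,z'}$ is a nonnegative martingale starting at one. By Ville's inequality, an unreliable state is certified with probability at most $|\mathcal S_+||\mathcal Z|e^{-y}\le(2|\mathcal Z|)^{|\mathcal S_+|}e^{-y}$.

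If $z\notin\mathcal Z_0$, returning $a_0$ costs nothing. It remains to bound the probability of no certificate when $z\in\mathcal Z_0$.

**One-step contraction.** Let $w=2v$ with $|v|\le1/4$, and let $0<\alpha<1$. The binomial series gives

$$
1-\mathbb E_0(1+\xi w)^\alpha=\alpha\sum_{j\ge1}\frac{w^{2j}}{2j}\prod_{i=1}^{2j-1}\Bigl(1-\frac\alpha i\Bigr),\qquad \kappa(v)=\sum_{j\ge1}\frac{w^{2j}}{2j}.
$$

The product is at least $1-\alpha\sum_{i<2j}1/i\ge1-\alpha j$. Also $\sum_{j\ge1}w^{2j}/2\le\frac23w^2\le\frac43\kappa(v)$. Taking $\alpha=\eta$ yields

$$
1-\mathbb E_0(1+\xi w)^\eta\ge\eta(1-4\eta/3)\,\kappa(v).
$$

For $\alpha=1-2\eta$, all terms of the series are nonnegative. Keeping only the first and using (3) gives

$$
1-\mathbb E_0(1+\xi w)^{1-2\eta}\ge\eta(1-2\eta)w^2\ge\tfrac32\eta(1-2\eta)\kappa(v)\ge\eta(1-4\eta/3)\,\kappa(v),
$$

where the last step uses $\eta\le1/4$. Averaging over $a\sim\boldsymbol\lambda_0$, we obtain

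$$
\mathbb E_{a\sim\boldsymbol\lambda_0}\mathbb E_0\bigl(1+2\xi u_{z'}(a)\bigr)^\alpha\le e^{-\beta}
\qquad\text{for }z'\in\mathcal Z_0,\ \alpha\in\{\eta,1-2\eta\}.
\tag{9}
$$

**A family of supermartingales.** Let $\Gamma_t=\sum_{s\in C}\log\Lambda_{s,z}(t)$. For each deterministic $j\in\{0,\dots,n\}$, define

$$
\Phi_t^{(j)}=\exp\bigl\{-(1-\eta)\Gamma_{t\wedge j}-2\eta(\Gamma_t-\Gamma_{t\wedge j})\bigr\}\prod_{s\notin C}\ \sum_{z'\in\mathcal Z_0}\Lambda_{s,z'}(t)^\eta .
$$

We claim that $\mathbb E[\Phi_t^{(j)}\mid\text{past}]\le e^{-\beta}\Phi_{t-1}^{(j)}$. The state $s_t$ is determined by the past, and there are two cases.

- If $s_t\notin C$, the outcome is fair and only the sum for $s_t$ changes. Apply (9) with $\alpha=\eta$ to each summand.
- If $s_t\in C$, the outcome has density $1+2\xi_tu_z(a_t)$ relative to a fair coin. The process is multiplied by this density to the power $-(1-\eta)$ when $t\le j$, and to the power $-2\eta$ when $t>j$. Apply (9) with $\alpha=\eta$ or $\alpha=1-2\eta$, respectively.

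Consequently,

$$
\mathbb E[\Phi_n^{(j)}]\le|\mathcal Z|^{|\mathcal S_+|}e^{-\beta n}.
\tag{10}
$$

**A pathwise lower bound.** Consider a path with no certificate. Let

$$
\zeta=-\min_{0\le t\le n}\ \max_s\frac{W_s(t)}{x_s}\ge0,
$$

and let $j$ be a time attaining the minimum. Three facts hold on this path.

1. Every state has $W_s(j)\le-x_s\zeta$. Since $\sum_{s\in C}x_s\ge1$, we get $\Gamma_j\le-\zeta$.
2. Every state has $W_s(n)\ge-x_s\zeta-\log2$. This is clear if $s$ was never queried. Otherwise, just before its last query its index was maximal, and hence at least $-\zeta$. One query lowers $W_s$ by at most $\log2$.
3. At any time, at most one state has $W_s>0$. Indeed, a step changes only one state, and a sole positive state is always the one queried next. There is no certificate, so $\Gamma_n\le\sum_{s\in C}W_s(n)\le y$.

Using these facts and $\sum_{s\notin C}x_s\le\tau^\star-1$,

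$$
\begin{aligned}
\log\Phi_n^{(j)}&\ge-(1-3\eta)\Gamma_j-2\eta\Gamma_n+\eta\sum_{s\notin C}W_s(n)\\
&\ge\zeta\bigl[1-\eta(\tau^\star+2)\bigr]-2\eta y-|\mathcal S_+|\log2\\
&\ge-2\eta y-|\mathcal S_+|\log2 .
\end{aligned}
$$

**Conclusion.** Apply Markov's inequality to (10), and take a union bound over the $n+1$ values of $j$. This gives

$$
\Pr\{\text{no certificate}\}\le(n+1)(2|\mathcal Z|)^{|\mathcal S_+|}e^{2\eta y-\beta n}.
$$

For $\tau^\star\ge1$,

$$
\frac{\beta n}{y}=\frac{(\tau^\star+5/3)(\tau^\star+8)}{(\tau^\star+3)^2}\ge\frac{\tau^\star+5}{\tau^\star+3}=1+2\eta ,
$$

so the exponential factor is at most $e^{-y}$. The two failure events together have probability at most $(n+2)(2|\mathcal Z|)^{|\mathcal S_+|}e^{-y}$, and the gap on them is at most $2U$. After a correct certificate, the remaining queries form a fresh ordinary bandit problem. Its worst-case expected gap can be made arbitrarily close to $r_1(m)$. $\square$

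### A.4 Proof of Theorem 3

**Change of measure.** Fix a strategy. We may assume that it makes exactly $M$ queries. For an environment $(h,u)$, write $b_t=b_{h,u}(a_t,s_t)$ and $\psi_t=\operatorname{artanh}(2b_t)$. Convexity gives $|\psi_t|\le2|b_t|\log3$. The likelihood ratio $\Lambda$ of this environment to $P_0$ therefore satisfies

$$
\log\Lambda=\sum_t\xi_t\psi_t-\sum_t\kappa(b_t),\qquad \psi_t^2\le5b_t^2\le\tfrac52\kappa(b_t).
\tag{11}
$$

Each $\psi_t$ is determined before $\xi_t$, and $\cosh v\le e^{v^2/2}$. Hence, for every $\eta>0$,

$$
\mathbb E_0\exp\Bigl\{-\eta\sum_t\xi_t\psi_t-\frac{\eta^2}2\sum_t\psi_t^2\Bigr\}\le1 .
\tag{12}
$$

**Choice of environment.** Some action $a$ satisfies $P_0(\widehat a=a)\ge1/|\mathcal A|$. Let $Q=P_0(\cdot\mid\widehat a=a)$, and let $\boldsymbol\lambda$ be the $Q$-expectation of the empirical law of the queried actions. By (4), some $z$ has $g_z(a)>0$ and $\mathbb E_{\boldsymbol\lambda}[\kappa(u_z)]\le1/\mathfrak D_0$. Averaging over $h\sim\boldsymbol\pi$ and using (2), we find an $h$ for which

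$$
\mathbb E_Q\sum_t\kappa(b_t)\le I:=\frac M{\tau^\star\mathfrak D_0}.
$$

**Error probability.** Under $Q$, the expectation in (12) is at most $|\mathcal A|$. Jensen's inequality and (11) give

$$
-\mathbb E_Q\sum_t\xi_t\psi_t\le\inf_{\eta>0}\Bigl\{\frac{\log|\mathcal A|}{\eta}+\frac54\eta I\Bigr\}=\sqrt{5I\log|\mathcal A|}.
$$

A second application of Jensen's inequality gives

$$
P_{h,u_z}(\widehat a=a)=P_0(\widehat a=a)\,\mathbb E_Q[\Lambda]\ge\exp\bigl\{-\log|\mathcal A|-I-\sqrt{5I\log|\mathcal A|}\bigr\}.
$$

The exponent is at least $-(\sqrt I+\sqrt{2\log|\mathcal A|})^2$, and $g_z(a)\ge g_{\min}$. $\square$

### A.5 Proof of Corollary 1

Theorem 3 gives $\mathfrak D^\star\ge\tau^\star\mathfrak D_0$. Applied with a single state, it gives $\mathfrak D_1\ge\mathfrak D_0$. Proposition 1 gives $\mathfrak D^\star\ge\mathfrak D_1$. Sampling from $\boldsymbol\lambda_\Delta$ at a reliable state and applying (8) gives $r_1(m)\le2U|\mathcal Z|e^{-m/(2\mathfrak D_\Delta)}$. Hence $\mathfrak D_1\le2\mathfrak D_\Delta$.

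For any $D>\mathfrak D_1$, we have $r_1(m)\le e^{-m/D}$ for all large $m$. Split $M=n+m$ in the ratio $(\tau^\star+8)\mathfrak D_0:D$, up to rounding. Theorem 2 gives

$$
r(M)\le O(M)\exp\left\{-\frac{M}{(\tau^\star+8)\mathfrak D_0+D}\right\}.
$$

Letting $D\downarrow\mathfrak D_1$ proves (6).

If $c>\mathfrak D^\star$, then $r(\lceil c\log T\rceil)\le1/T$ for large $T$. Proposition 1 then gives logarithmic regret. For the converse, every large integer equals $\lceil c\log T\rceil$ for some integer $T$. Along a sequence attaining the limit superior that defines $\mathfrak D^\star$, we get $R_T^\star(M)\ge\rho T\,r(M)=T^{1-c/\mathfrak D^\star+o(1)}$. $\square$

### A.6 Proof of Theorem 4

**Lower bound.** The term $r_1(M)$ comes from Proposition 1. Fix a strategy with exactly $M$ queries. Let $\boldsymbol\lambda$ be the empirical law of its queried actions, and let $\boldsymbol\omega$ be the law of $(\boldsymbol\lambda,\widehat a)$ under $P_0$. Set

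$$
v=\frac1{10\log(1/\delta)},\qquad m_\delta=\frac{2M}{\tau^\star v}=\frac{20M\log(1/\delta)}{\tau^\star}.
$$

Fix $u$, and let $V_h=\sum_tb_{h,u}(a_t,s_t)^2$. By (2), every transcript satisfies $\mathbb E_{h\sim\boldsymbol\pi}[V_h]\le M\|u\|_{\boldsymbol\lambda}^2/\tau^\star$. Markov's inequality therefore gives

$$
m_\delta\|u\|_{\boldsymbol\lambda}^2\le1\quad\Longrightarrow\quad\pi\{h:V_h\le v\}\ge\tfrac12 .
$$

For each $h$, (11) and (12) with $\eta=1/(5v)$ give

$$
P_0\Bigl\{V_h\le v,\ \sum_t\xi_t\psi_t\le-1\Bigr\}\le e^{-1/(10v)}=\delta .
$$

On the rest of the event $\{V_h\le v\}$, we have $\Lambda\ge e^{-1-8v/3}\ge1/4$. Changing measure and averaging over $h\sim\boldsymbol\pi$ yields

$$
\max_h\mathbb E_{h,u}[g_u(\widehat a)]\ge\frac18\,\mathbb E_{\boldsymbol\omega}\bigl[g_u(a)\mathbf 1\{m_\delta\|u\|_{\boldsymbol\lambda}^2\le1\}\bigr]-\frac\delta4\max_ag_u(a).
\tag{13}
$$

Take the supremum over $u$ and use $m_\delta\le20M\ell/\tau^\star$.

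**Multiscale search.** For the upper bound, put $m=M/(160\tau^\star\ell^3)$ and now let $v=1/(m\tau^\star)$. Draw $(\boldsymbol\lambda,a_0)$ from a law that attains $\Psi(m)$ up to an arbitrarily small error. If $v\ge1/16$, then $m\|u\|_{\boldsymbol\lambda}^2\le1$ for every $u$, so returning $a_0$ suffices.

Otherwise let $J$ be the least integer with $4^{-J}\le v/2$. Then $4^J<8/v\le M$, so $3\le J\le\ell$. For each $j=2,\dots,J$, set

$$
N_j=\lceil8\ell\,4^{-j}/v\rceil\le16\ell\,4^{-j}/v,\qquad t_j=\lceil4^{j+1}\ell\rceil\le5\cdot4^j\ell .
$$

Draw $N_j$ independent cells from $\boldsymbol\lambda\otimes\boldsymbol p$, and query each $t_j$ times. Flag a cell if its empirical mean differs from $1/2$ by at least $2^{-j-1}$. The search uses at most $80J\ell^2/v\le M/2$ queries. If some cell is flagged, run a near-minimax $\lfloor M/2\rfloor$-query bandit strategy at its state. Otherwise return $a_0$.

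**Accuracy of the flags.** Write $b=b_{h,u}$. By Hoeffding's inequality, a cell at scale $j$ has estimation error at least $2^{-j-1}$ with probability at most $2e^{-2\ell}$. There are at most $M/2$ cells, so no such error occurs with probability at least $1-\delta$. On this event, every flagged cell has $b\ne0$ and hence a reliable state. Also, every cell drawn at scale $j$ with $|b|\ge2^{-j}$ is flagged.

**Coverage.** Condition on $(\boldsymbol\lambda,a_0)$, and suppose $m\|u\|_{\boldsymbol\lambda}^2>1$. Then $\|b\|_{\boldsymbol\lambda\otimes\boldsymbol p}^2>v$ by (2). Since $|b|\le1/4$, we have pointwise

$$
b^2\le\frac v2+4\sum_{j=2}^J4^{-j}\,\mathbf 1\{|b|\ge2^{-j}\}.
$$

Thus the probabilities $\alpha_j=\Pr_{\boldsymbol\lambda\otimes\boldsymbol p}\{|b|\ge2^{-j}\}$ satisfy $\sum_j4^{-j}\alpha_j\ge v/8$. The probability that no scale $j$ draws a cell with $|b|\ge2^{-j}$ is at most $\exp(-\sum_jN_j\alpha_j)\le e^{-\ell}\le\delta$.

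Outside events of total probability $2\delta$, either the bandit strategy runs at a reliable state, or $a_0$ is returned and $m\|u\|_{\boldsymbol\lambda}^2\le1$. These two cases contribute at most $r_1(\lfloor M/2\rfloor)$ and $\Psi(m)$, up to arbitrarily small errors. Gaps are at most $1/2$, so the failure events add at most $\delta$. $\square$

### A.7 Proof of Corollary 2

The ball consists of the functions $u=\langle\boldsymbol\phi,\boldsymbol\vartheta\rangle$ with $\|\boldsymbol\vartheta\|\le B$. For $c\ge1$, we have $\boldsymbol A_{m,\boldsymbol\lambda}\preceq\boldsymbol A_{cm,\boldsymbol\lambda}\preceq c\boldsymbol A_{m,\boldsymbol\lambda}$. Also $\boldsymbol V(\boldsymbol\lambda)\preceq B^{-2}\boldsymbol I$. Therefore

$$
\sigma(m)/\sqrt c\le\sigma(cm)\le\sigma(m),\qquad \sigma(m)\le\sqrt2\,\sigma(m+1).
\tag{14}
$$

**Lower bound.** Use (13) with confidence parameter $1/16$, and write $m=m_{1/16}$. Then $2m\le121M/\tau^\star$. Let $\bar{\boldsymbol\lambda}=\mathbb E_{\boldsymbol\omega}[\boldsymbol\lambda]$. By duality of norms, some $\boldsymbol\vartheta$ with $\|\boldsymbol\vartheta\|_{\boldsymbol A_{2m,\bar{\boldsymbol\lambda}}}=1$ gives a signal of range $w:=\max u-\min u\ge\sigma(2m)$.

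Both $u$ and $-u$ lie in the ball. Since $\mathbb E_{\boldsymbol\omega}[m\|u\|_{\boldsymbol\lambda}^2]\le1/2$, the indicator in (13) equals one with probability at least $1/2$. Moreover, $g_u+g_{-u}\equiv w$. Averaging (13) over the two signs gives

$$
r(M)\ge\Bigl(\frac1{32}-\frac1{64}\Bigr)\sigma(2m)\ge\frac{\sigma(M/\tau^\star)}{704}.
$$

**Detection term.** Let $\boldsymbol\lambda$ attain $\sigma(m)$. If $m\|u\|_{\boldsymbol\lambda}^2\le1$, then $\|\boldsymbol\vartheta\|_{\boldsymbol A_{m,\boldsymbol\lambda}}^2\le2$. By Cauchy–Schwarz, every gap is at most $\sqrt2\,\sigma(m)$. Hence $\Psi(m)\le\sqrt2\,\sigma(m)$ for every $m$.

**Known-state term.** Put $\ell=\log(M|\mathcal A|/\delta)$ and $J=\lceil16\ell\rceil$. Form $J$ blocks of $m=\lfloor\lfloor M/2\rfloor/J\rfloor$ queries. Draw the actions from a design $\boldsymbol\lambda$ attaining $\sigma(m)$, and write $\boldsymbol A=\boldsymbol A_{m,\boldsymbol\lambda}$. In each block, compute

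$$
\widehat{\boldsymbol\vartheta}=\tfrac12\boldsymbol A^{-1}\sum_{i=1}^m\xi_i\boldsymbol\phi(a_i),
$$

which is zero if $m=0$. Its mean is $\boldsymbol\vartheta-B^{-2}\boldsymbol A^{-1}\boldsymbol\vartheta$.

For $\boldsymbol v=\boldsymbol\phi(a)-\boldsymbol\phi(a')$, the estimate $\langle\boldsymbol v,\widehat{\boldsymbol\vartheta}\rangle$ has bias at most $B^{-2}\|\boldsymbol v\|_{\boldsymbol A^{-1}}\|\boldsymbol\vartheta\|_{\boldsymbol A^{-1}}\le\sigma(m)$. Its variance is at most $\frac m4\boldsymbol v^\top\boldsymbol A^{-1}\boldsymbol V(\boldsymbol\lambda)\boldsymbol A^{-1}\boldsymbol v\le\sigma(m)^2/4$. By Chebyshev's inequality, it is within $2\sigma(m)$ of $u(a)-u(a')$ with probability at least $3/4$.

By Hoeffding's inequality, the medians over blocks are this accurate for all pairs, except with probability $|\mathcal A|^2e^{-J/8}\le\delta$. Maximizing the medians over $a$ then estimates each gap $g_u(a')$ within $2\sigma(m)$. Recommend the action with the smallest estimated gap. Since $m+1\ge M/(3J)$, (14) gives

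$$
r_1(\lfloor M/2\rfloor)\le4\sigma(m)+\delta\le4\sqrt{6J}\,\sigma(M)+\delta .
$$

Substitute both terms into Theorem 4 and apply (14) once more. $\square$

### A.8 Proof of Proposition 2

**A lightly used coordinate.** For part (a), fix a policy in the original protocol. Let $T_j$ and $N_j$ count its plays and audits of coordinate $j$. Choose $j$ with $\mathbb E_0[T_j/T+N_j/M]\le2/d$, and put $n=\lfloor16T/d\rfloor$. Then $P_0(T_j>n)\le1/8$.

Fix a sign $\theta$. Let $\Lambda_s(t)$ be the product of the factors $1+2\xi_iu_{j,\theta}(X_i)$ over audits of state $s$ up to round $t$, counting only the first $n$ plays of coordinate $j$. Under $P_0$, these processes are mean-one martingales. They are orthogonal because no two move in the same round.

**Variance of one state.** Let $N_{j,s}$ count the audits of coordinate $j$ at state $s$. Stop $\Lambda_s$ when it first reaches a value of at least $2$. Before that time, each audit adds conditional variance at most $16\Delta^2$. The stopped process thus has variance at most $16\Delta^2\mathbb E_0[N_{j,s}]$. By Chebyshev's inequality, the same quantity bounds the probability of reaching $2$.

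When this happens, $\Lambda_s\le3$. Each later counted play meets state $s$ with probability $1/L$, because the action precedes the state. Such a play multiplies the conditional second moment by at most $1+4\Delta^2/L$. The terminal conditional second moment is therefore at most $9e^{4\Delta^2n/L}\le9e^{0.64}<18$. Adding the variances before and after the stopping time gives

$$
\mathbb E_0\bigl[(\Lambda_s(T)-1)^2\bigr]\le304\,\Delta^2\,\mathbb E_0[N_{j,s}].
$$

**Mixture likelihood.** Partition $[L]$ into blocks of $\tau$ states. Choose one reliable state uniformly and independently from each block. Let $D_i$ be the average of $\Lambda_s(T)-1$ over block $i$. On $\{T_j\le n\}$, the likelihood ratio of this mixture to $P_0$ is $\prod_i(1+D_i)$. By orthogonality,

$$
\mathbb E_0\Bigl(\sum_iD_i\Bigr)^2=\mathbb E_0\sum_iD_i^2\le\frac{608\,\Delta^2M}{d\tau^2}\le0.007 .
$$

With probability at least $1-20(0.007)=0.86$, both $\sum_iD_i^2\le1/4$ and $|\sum_iD_i|\le1/4$. Since $\log(1+D)\ge D-D^2$ for $|D|\le1/2$, the product is then at least $e^{-1/2}>1/2$.

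With $P_0$-probability at least $7/8-0.28>1/2$, this holds for both signs and $T_j\le n$. On every path, the regrets under $u_{j,+}$ and $u_{j,-}$ sum to $2\rho\Delta T$. With a uniform sign, the Bayes regret is at least $\frac12\cdot\frac12\cdot\frac12\cdot2\rho\Delta T=\rho\Delta T/4$. This proves (a).

**Testing states in parallel.** For part (b), draw $\lceil\tau\ell\rceil$ states independently and uniformly, and discard repeats. One of them is reliable, except with probability $e^{-\ell}\le\delta/2$. Put $t=\lceil8\ell/\Delta^2\rceil\le9\ell/\Delta^2$. For each coordinate $i$, play $(i,+1)$ for $2Lt$ rounds and audit the first $t$ appearances of each selected state. There are at most $2d\tau\ell$ tested cells, so the audit cap is respected.

By the Chernoff bound, a cell receives fewer than $t$ audits with probability at most $e^{-t/4}\le e^{-4\ell}$. Given $t$ audits, its empirical mean has error at least $\Delta/2$ with probability at most $2e^{-4\ell}$. Since $\ell\ge\log8$, these failures have total probability at most $6d\tau\ell e^{-4\ell}\le\delta/2$.

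When no failure occurs, the cell whose empirical mean is farthest from $1/2$ reveals the active coordinate and its sign. Committing to the corresponding action gives expected regret at most $2\rho\Delta(2dLt+\delta T)$, which proves (b). $\square$
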